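# How Much Can Probabilistic Boosting Gain from the Entropy of the Training Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boosting of probabilistic classifiers when the weak learner does better on training weights of low entropy. Grossmann proposed such a hypothesis after obtaining a very slow error bound for probabilistic decision trees. We determine what it yields. Suppose that the learner guarantees correlation $g(m)$ on weights of effective size $m$, out of $N$ examples. Then the best training error of a $T$-node tree decays as $T^{-\Lambda/\ln 2}$, with $\Lambda=\max_m m\,g(m)^2/2N$, up to a factor in the exponent that tends to one as the classifiers become weak. For hypotheses that measure concentration class by class, we find the exponent exactly. Entropy thus helps only when the correlation grows faster than $m^{-1/2}$ as $m$ decreases. Even then, the best tree is exponentially larger than the best ensemble. The lower bounds come from explicit weak learners, and we match them with two new boosting algorithms.

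## 1 Introduction

An ensemble method turns weak classifiers into a strong one, and its architecture decides how many of them are needed. Suppose that the weak learner always has error at most $\frac12-\varepsilon$, and let $\rho=\sqrt{1-4\varepsilon^2}$. Adaboost then reaches training error $\rho^T$ with $T$ classifiers [2], which is essentially optimal [4]. The guarantee for a decision tree is only a small negative power of $T$ [3], unless nodes may be merged [5].

Grossmann [1] carried this theory over to probabilistic classifiers, which send an example down either branch of a node at random. He obtained the bound $\rho^T$ for Adaboost, a bound of order $T^{\rho-1}$ for trees, and an intermediate one for nested trees, or matryoshki. In his conclusion, he blamed the poor bound for trees on the weak learner hypothesis. Real learners fit small training sets better than large ones, so he suggested letting the guarantee depend on the entropy of the training weights.

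We show how far this suggestion can improve his bounds. Write $g(m)$ for the correlation, that is, twice the edge, guaranteed on weights of entropy $\ln m$. The answer is governed by one number,
$$\Lambda=\max_m \frac{m\,g(m)^2}{2N}.$$
Our main result is that the best tree gains a factor of about $e^{-\Lambda}$ each time its size doubles. For the Shannon entropy of the weights, we prove this under a smallness condition on $g$, which cannot simply be dropped (Theorem 1). When concentration is measured within each class, by any entropy or by the size of the support, we obtain the exact exponent with no such condition (Theorem 2).

The classical hypothesis corresponds to the term $m=N$. A tree therefore gains only if $g(m)$ exceeds $g(N)\sqrt{N/m}$ for some $m$. Beyond this threshold, architectures that used to have the same rate per invoked classifier come apart. For power-law profiles, weighted votes gain at most a constant factor, arbitrary functions of a fixed list of classifiers gain an unbounded factor, and trees gain twice as much as those.

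We know of no earlier analysis of this hypothesis. The closest work in boosting is that of Alon, Gonen, Hazan and Moran [6], continued in [7]. It relates the attainable edge to the sample size for deterministic classifiers of bounded VC dimension, and shows that general combination rules can beat votes. Section 3.2 borrows its idea of separating pairs of examples with opposite labels.

A probabilistic tree can also be seen as an adaptive test of which example it was given. For tests with a fixed menu of experiments, Nitinawarat, Atia and Veeravalli [8] find the non-adaptive exponent, bound the adaptive one, and show that the two can differ. In our problem, an adversary chooses each experiment in response to the weights. Two of our tools come from coding theory: potentials built from fractional powers of posterior probabilities, as in coding with feedback [9, 10], and lower bounds by change of measure and averaging over pairs [11].

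Section 2 defines the hypotheses and constructs an unhelpful learner. Section 3 treats Adaboost and other flat ensembles, which serve as a reference. Section 4 contains the main results. Section 5 draws the consequences for other architectures, and Section 6 says what remains open.

## 2 Entropy-aware weak learners

The dataset consists of $N=2n\ge4$ distinct examples $(X_i,y_i)$, with $n$ of each label $\pm1$. A probabilistic classifier $h$ is described by the numbers $q_i=\Pr(h(X_i)=+1)$. As in [1], different invocations are independent. For weights $D$ summing to one, the *correlation* of $h$ is
$$c_D(h)=\sum_i D(i)\,y_i\,(2q_i-1).$$

A booster may call the learner as often as it likes, with any weights, and it is told the $q_i$. The classifier that it builds sees its input only by invoking classifiers returned by the learner. Its size $T$ counts these with multiplicity, and $\mathrm{Err}$ denotes its expected training error under uniform weights. Our lower bounds extend to randomized combination rules, by conditioning on their coins.

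### 2.1 Two hypotheses

Let $H(D)$ be the Shannon entropy in nats. The *effective size* $m(D)$ is $e^{H(D)}$, rounded up to an even integer.

**Definition.** Let $g:\{2,4,\dots,N\}\to(0,1)$ be nonincreasing. A learner satisfies the *entropy hypothesis* with profile $g$ if it always returns $h$ with $c_D(h)\ge g(m(D))$.

We attach three numbers to a profile:
$$\Lambda=\max_m\frac{m\,g(m)^2}{2N},\qquad \Gamma=\max_m\frac{m\,g(m)}{N},\qquad \eta=\max_m\, g(m)\left(1+\tfrac12\ln m\right).$$
Our lower bounds for this hypothesis assume $\eta\le\frac14$. Our upper bounds do not.

The second hypothesis allows other measures of concentration. A distribution $P'$ on $n$ points *majorizes* $P$ if, for every $j$, the $j$ largest entries of $P'$ sum to at least as much as those of $P$. A function $\gamma$ is *Schur-convex* if $\gamma(P')\ge\gamma(P)$ whenever this holds. Examples are the nonincreasing functions of the Shannon entropy, of a Rényi entropy, or of the size of the support. Let $D^+$ and $D^-$ be $D$ conditioned on each class, taken to be uniform if the class has no weight.

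**Definition.** Let $\gamma$ be Schur-convex with values in $(0,1)$. A learner satisfies the *class-wise hypothesis* for $\gamma$ if it always returns $h$ with $c_D(h)\ge\min(\gamma(D^+),\gamma(D^-))$.

We will often use the convex function $\psi(b)=-\frac12\ln(1-b^2)$ and the inequality
$$\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le\sqrt{1-(q-q')^2}.\tag{1}$$
To check (1), put $q=\cos^2\phi$ and $q'=\cos^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$. The left side is $\cos(\phi-\phi')$, while $|q-q'|\le|\sin(\phi-\phi')|$.

### 2.2 An unhelpful learner

A *noisy label* with biases $b_i\in[0,1)$ is the classifier that returns $y_i$ on $X_i$ with probability $(1+b_i)/2$. We write $\langle\cdot\rangle_y$ for the uniform average over class $y$. We now build a learner that satisfies the entropy hypothesis while keeping the biases small on average. Assume $\eta\le\frac14$.

Given $D$, let $m=m(D)$, and let $D_+$ and $D_-$ be the total weights of the classes. If $|D_+-D_-|\ge g(m)$, the learner returns the constant classifier for the heavier label, whose correlation is $|D_+-D_-|$.

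Otherwise, put $\pi_i=D(i)/D_{y_i}$ and $\kappa=\exp(-\sum_iD(i)\ln\pi_i)$. The learner returns the noisy label with
$$b_i=g(m)\,\max\left(0,\;1+\tfrac12\ln(\kappa\pi_i)\right),$$
where $b_i=0$ if $\pi_i=0$. Since $\sum_iD(i)\ln(\kappa\pi_i)=0$, its correlation $\sum_i D(i)b_i$ is at least $g(m)$.

By the weighted inequality of arithmetic and geometric means,
$$\kappa=e^{H(D)}D_+^{D_+}D_-^{D_-}\le m\,(D_+^2+D_-^2)\le \tfrac m2(1+\eta^2)\le m .$$
For $u>0$, the quantity $1+\frac12\ln u$ is at most $\sqrt u$ and at most $eu/2$. The $\pi_i$ sum to one in each class. Hence, for both labels $y$,
$$b_i\le\eta,\qquad \langle b^2\rangle_y\le2(1+\eta^2)\Lambda,\qquad \langle b\rangle_y\le\tfrac e2(1+\eta^2)\Gamma\le\tfrac32\Gamma.\tag{2}$$
Finally, $\psi(b)\le b^2/(2(1-b^2))$ gives
$$\langle\psi(b)\rangle_y\le\frac{1+\eta^2}{1-\eta^2}\,\Lambda\le(1+3\eta^2)\Lambda\overset{\Delta}{=}\Lambda'.\tag{3}$$

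Constant classifiers can be removed from an ensemble without changing its output. In the lower bounds, we therefore assume that only noisy labels occur.

## 3 Adaboost and other flat ensembles

A *flat ensemble* invokes each of $h_1,\dots,h_T$ once and applies any function to the outputs. A *vote* is the special case that takes the sign of $\alpha_0+\sum_t\alpha_th_t$. This includes the domain-partitioned Adaboost of [1], which under the entropy hypothesis achieves
$$\mathrm{Err}\le(1-g(N)^2)^{T/2}\le e^{-g(N)^2T/2}.\tag{4}$$

### 3.1 Lower bound for votes

Consider any vote built from the learner of Section 2.2. If $\alpha_t=0$ for all $t\ge1$, its error is $\frac12$. Otherwise, choose a label $y$ with $y\alpha_0\le0$, and put
$$r_i=\frac{\sum_{t\ge1}\alpha_tb_{t,i}}{\sum_{t\ge1}|\alpha_t|}.$$
By (2), $|r_i|\le\eta$ and $\langle|r|\rangle_y\le\frac32\Gamma$. So at least half of class $y$ has $|r_i|\le3\Gamma$. Fix such an example $i$.

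The signs $z_t=y\,h_t(X_i)$ have a product law $p$ with means $b_{t,i}$. The vote is wrong whenever $S=\sum_{t\ge1}\alpha_tz_t<0$. Let $R$ be the product law with means $\mu_t=b_{t,i}-r_i\,\mathrm{sgn}(\alpha_t)$, so that $|\mu_t|\le\frac12$.

Under $R$, the sum $S$ has mean zero and some variance $\sigma^2>0$. Each sign has kurtosis $(1+3\mu_t^2)/(1-\mu_t^2)\le3$, so $E_RS^4\le3\sigma^4$. Hölder's inequality then gives $E_R|S|\ge\sigma/\sqrt3$. Since $S$ is centered, Cauchy–Schwarz gives $\frac12E_R|S|\le\sigma\sqrt{R(S<0)}$. Hence $R(S<0)\ge\frac1{12}$.

By Cauchy–Schwarz again,
$$\frac1{144}\le p(S<0)\sum_z\frac{R(z)^2}{p(z)}\le p(S<0)\prod_t\left(1+\frac{r_i^2}{1-b_{t,i}^2}\right)\le p(S<0)\,e^{10\Gamma^2T}.$$
This holds for at least a quarter of the examples, so every vote has
$$\mathrm{Err}\ge\tfrac1{576}\,e^{-10\Gamma^2T}.\tag{5}$$
When $m\,g(m)$ is largest at $m=N$, we have $\Gamma=g(N)$. No vote then improves the exponent in (4) by more than a constant factor.

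### 3.2 A flat ensemble that uses the entropy

We now show that a general combination rule attains a rate of order $\Lambda$, with any learner satisfying the entropy hypothesis. Fix $m=2k$. Let $p_i$ be the law of the vector of outputs on $X_i$. For a positive example $i$ and a negative example $j$, put
$$W_{ij}=\sum_z\sqrt{p_i(z)p_j(z)}=\prod_t\left(\sqrt{q_{t,i}q_{t,j}}+\sqrt{(1-q_{t,i})(1-q_{t,j})}\right).$$
The ensemble returns the label with the larger total likelihood. Therefore
$$\mathrm{Err}=\frac1N\sum_z\min\Big(\sum_{y_i=+}p_i(z),\sum_{y_j=-}p_j(z)\Big)\le\frac1N\sum_{i,j}W_{ij}.$$
The right side is $n/2$ before training, and we stop if it reaches zero. We need weights on only $m$ examples that force this sum over all pairs to decrease.

Let $\omega$ be the distribution on pairs proportional to the current $W$. Put $v_{ij}=e_i-e_j$, where the $e_i$ are the unit vectors of $\mathbb R^N$. Let $L=E_\omega\, v_{ij}v_{ij}^\top$, with pseudo-inverse $L^\dagger$. Then
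$$E_\omega\, v_{ij}^\top L^\dagger v_{ij}=\mathrm{tr}(L^\dagger L)\le N,$$
which is Foster's theorem on effective resistances [12]. The mean $\bar v=E_\omega v_{ij}$ satisfies $(\bar v^\top x)^2\le x^\top Lx$ for all $x$. Taking $x=L^\dagger\bar v$ gives $\bar v^\top L^\dagger\bar v\le1$.

Following Maurey's sampling argument [13], draw $k$ pairs independently from $\omega$, and let $v$ be the average of their vectors. Then $E\,v^\top L^\dagger v\le1+N/k$. Fix a draw with $v^\top L^\dagger v\le1+N/k$, and call the learner with $D(i)=|v_i|/2$.

These weights are supported on at most $m$ examples, so the returned classifier has $v^\top q=c_D(h)\ge g(m)$. Since $v$ lies in the range of $L$,
$$g(m)^2\le(v^\top L^\dagger v)(q^\top Lq)\le\left(1+\frac Nk\right)E_\omega(q_i-q_j)^2 .$$
By (1), adding this classifier multiplies $\sum W_{ij}$ by at most $1-\frac12E_\omega(q_i-q_j)^2$. After $T$ calls,
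$$\mathrm{Err}\le\frac n2\exp\left(-\frac{m\,g(m)^2}{4N+2m}\,T\right).\tag{6}$$
For the $m$ that attains $\Lambda$, the rate in (6) is $\Lambda/(2+m/N)\ge\Lambda/3$.

### 3.3 Lower bound for flat ensembles

When $m\ll N$, the rate just obtained is close to $\Lambda/2$. We now show that this factor $\frac12$ is necessary when $\eta$ and $\Gamma^2/\Lambda$ are small.

Take the learner of Section 2.2. Draw a positive example $i$ and a negative example $j$, uniformly and independently. Every flat ensemble has
$$\mathrm{Err}\ge\tfrac12\,E_{i,j}\sum_z\min(p_i(z),p_j(z)).$$
Put $\mu_t=(b_{t,i}-b_{t,j})/2$ and $\Delta_t=(b_{t,i}+b_{t,j})/2$. Let $R$ be the product law on signs with means $\mu_t$. Then
$$\frac{p_i(z)}{R(z)}=\prod_t(1+\zeta_t),\qquad\frac{p_j(z)}{R(z)}=\prod_t(1-\zeta_t),\qquad\zeta_t=\frac{z_t\Delta_t}{1+z_t\mu_t}.$$
Under $R$, the $\zeta_t$ are independent and centered, with variance $\Delta_t^2/(1-\mu_t^2)$. Also $|\zeta_t|\le\eta$, because $\Delta_t+|\mu_t|\le\eta$. By (2),
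$$E_{i,j}E_R\,\zeta_t^2\le\frac{(1+\eta^2)\Lambda+\frac98\Gamma^2}{1-\eta^2}\le\Lambda'+\tfrac65\Gamma^2\overset{\Delta}{=}\nu .$$

For $|x|\le\eta$, we have $\ln(1+x)\ge x-x^2/(2(1-\eta))$. The logarithm of the smaller of the two products is thus at least
$$-\Big|\sum_t\zeta_t\Big|-\frac{\sum_t\zeta_t^2}{2(1-\eta)}.$$
Jensen's inequality, over $i$, $j$ and $z$, gives
$$\mathrm{Err}\ge\frac12\exp\left(-\frac{\nu T}{2(1-\eta)}-\sqrt{\nu T}\right).\tag{7}$$

## 4 Decision trees for entropy-aware learners

The tree algorithm of [1] need not benefit from either hypothesis. On uniform weights, the learner of Section 2.2 gives every example the bias $g(N)$. The update rule of [1] then leaves the weights uniform at both children, so their entropy never falls. A booster has to lower it deliberately, while keeping control of the examples that it leaves out.

### 4.1 Choosing the weights at a node

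The algorithm has two parameters: a number $s\in(0,1)$, and a distribution $P_1\ge\dots\ge P_n$ that we call the *template*.

Let $w_i$ be the probability that $X_i$ reaches a given node, and put
$$S_y=\sum_{y_i=y}w_i^s,\qquad \Phi=(S_+S_-)^{1/(2s)}.$$
The node is a leaf if $\Phi=0$, or if it lies at the prescribed depth $d$. A leaf returns the label with the larger total of $w_i$.

At any other node, we proceed as follows for each label $y$.

1. Cut $(0,1]$ into consecutive intervals $I_i$, one for each example of class $y$. The interval $I_i$ has length $w_i^s/S_y$, and longer intervals come first.
2. Give example $i$ the weight $D(i)=\frac12\int_{I_i}f$, where $f(u)=nP_{\lceil nu\rceil}$.

The node holds the classifier that the learner returns for $D$. For instance, suppose that $P$ is uniform on $k$ points. The algorithm then flattens the probabilities by raising them to the power $s$, and keeps the top fraction $k/n$ of the resulting mass in each class.

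The first $j$ intervals cover $(0,j/n]$. The corresponding examples thus have conditional weight at least $P_1+\dots+P_j$, so both $D^+$ and $D^-$ majorize $P$. It follows that every node has correlation at least $c$, where:

- $c=\gamma(P)$ under the class-wise hypothesis;
- $c=g(2k)$ under the entropy hypothesis, if $P$ is uniform on $k$ points.

### 4.2 Upper bound on the expected error

Define
$$\psi_s(b)=\frac1s\left(1-\frac{(1+b)^s+(1-b)^s}{2}\right),\qquad K_s=\min\left\{\frac1n\sum_{l=1}^n\psi_s(b_l)\;:\;b\in[0,1]^n,\ \sum_lP_lb_l\ge c\right\}.$$
The function $\psi_s$ is even and vanishes at zero, and $\psi_s''\ge1-s$. It increases to $\psi$ as $s$ decreases to zero, because $(1-x^s)/s$ increases to $-\ln x$.

We now show that each level of the tree multiplies the sum of the $\Phi$ by at most $e^{-K_s}$. At an inner node, let $q^y(u)=q_i$, where $i$ is the example of class $y$ whose interval contains $u$. Put $\beta=q^+-q^-$. The guarantee on the correlation reads
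$$\int_0^1 f\beta\ge c.\tag{8}$$

For two nonnegative functions on $(0,1]$, write
$$\|a,a'\|=\left(\tfrac12\int a^s+\tfrac12\int a'^s\right)^{1/s}.$$
Since $s<1$, this expression is superadditive, by the reverse Minkowski inequality. Let $\Phi_+$ and $\Phi_-$ be the potentials of the two children. The inequality of arithmetic and geometric means gives
$$\frac{\Phi_+}{\Phi}=\left(\int(q^+)^s\int(q^-)^s\right)^{1/(2s)}\le\|q^+,q^-\|,\qquad\frac{\Phi_-}{\Phi}\le\|1-q^-,1-q^+\|.$$
We have exchanged the order of the classes in the second bound. Adding the two,
$$\frac{\Phi_++\Phi_-}{\Phi}\le\|1+\beta,1-\beta\|=\left(1-s\int\psi_s(\beta)\right)^{1/s}\le\exp\left(-\int\psi_s(\beta)\right).$$
Let $b_l$ be the average of $|\beta|$ on $((l-1)/n,l/n]$. By (8), $\sum_lP_lb_l\ge c$. Jensen's inequality then gives $\int\psi_s(\beta)\ge\frac1n\sum_l\psi_s(b_l)\ge K_s$, as claimed.

A leaf contributes $\frac1N\min(\sum_{y_i=+}w_i,\sum_{y_i=-}w_i)$ to the error. This is at most $\Phi/N$, because $\sum w_i\le(\sum w_i^s)^{1/s}$. The root has $\Phi=n^{1/s}$. Thus the tree has at most $2^d-1$ inner nodes and satisfies
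$$\mathrm{Err}\le\tfrac12\,n^{1/s-1}e^{-K_sd}.\tag{9}$$

### 4.3 Lower bound on the expected error

Consider any tree whose nodes hold noisy labels with $\langle\psi(b)\rangle_y\le K$ for both $y$. The tree may have any shape, and may use a classifier at several nodes.

Walk down from the root by tossing fair signs $\xi_1,\xi_2,\dots$. Let $\ell$ be the depth of the leaf reached, and let $Y$ be the label opposite to that of the leaf. Let $b_{t,i}$ be the biases at the $t$-th node visited. Example $i$ follows this same path with probability $2^{-\ell}\prod_{t\le\ell}(1+y_i\xi_tb_{t,i})$. Hence
$$\mathrm{Err}=\tfrac12\,E\,\Big\langle\prod_{t\le\ell}(1+Y\xi_tb_t)\Big\rangle_Y .$$

For a sign $\xi$, we have $\ln(1+\xi b)=-\psi(b)+\xi\,\mathrm{artanh}\,b$. Put
$$a_{t,y}=\langle\mathrm{artanh}\,b_t\rangle_y,\qquad M_y=y\sum_{t\le\ell}\xi_ta_{t,y}.$$
Jensen's inequality, over the class and over the path, gives
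$$\mathrm{Err}\ge\tfrac12\exp\big(-K\,E\ell+E\min(M_+,M_-)\big).$$

We have $\psi(b)=\ln\cosh(\mathrm{artanh}\,b)$, and $\ln\cosh$ is convex. So $\ln\cosh a_{t,y}\le K$, and
$$0\le a_{t,y}\le K+\ln\left(1+\sqrt{1-e^{-2K}}\right)\le K+\sqrt{2K}\overset{\Delta}{=}A .$$
Each $M_y$ is a martingale stopped at a bounded time. Thus $EM_y=0$ and $EM_y^2\le A^2E\ell$, which gives
$$E\min(M_+,M_-)=-\tfrac12E|M_+-M_-|\ge-A\sqrt{E\ell}.$$

Finally, $E\ell$ is at most the depth of the tree. It is also the entropy, in bits, of the leaf reached. It is therefore at most $\log_2(T+1)$ for a tree with $T$ inner nodes. With $d$ equal to either the depth or $\log_2(T+1)$, we obtain
$$\mathrm{Err}\ge\tfrac12\exp\left(-Kd-(K+\sqrt{2K})\sqrt d\right).\tag{10}$$

### 4.4 The optimal exponent

Let $\mathrm{Err}^*(T)$ be the smallest error that a booster can guarantee with a tree of at most $T$ inner nodes, against all learners that satisfy the hypothesis.

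First take the entropy hypothesis. By (3), the bound (10) holds with $K=\Lambda'$. For the upper bound, let $m=2k$ attain $\Lambda$, and let $P$ be uniform on $k$ points. By convexity,
$$K_s\ge\frac kn\,\psi_s(g(m))\ge(1-s)\Lambda.$$
Choosing $s=\sqrt{\ln n/(\Lambda d)}$ in (9) proves our first theorem.

**Theorem 1.** *Assume the entropy hypothesis with $\eta\le\frac14$, and let $\Lambda'=(1+3\eta^2)\Lambda$. For $T=2^d-1$ with $\Lambda d>\ln n$,*
$$\tfrac12\exp\left(-\Lambda'd-(\Lambda'+\sqrt{2\Lambda'})\sqrt d\right)\le\mathrm{Err}^*(T)\le\tfrac12\exp\left(-\big(\sqrt{\Lambda d}-\sqrt{\ln n}\big)^2\right).$$

Now take the class-wise hypothesis. With $\psi(1)=\infty$, put
$$K(P)=\min\left\{\frac1n\sum_l\psi(b_l)\;:\;b\in[0,1]^n,\ \sum_lP_lb_l\ge\gamma(P)\right\},\qquad K_\gamma=\sup_PK(P).$$
The supremum is finite, because $K(P)\le\psi(\gamma(P))$ and $\gamma$ is largest at a point mass.

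Consider the learner that returns the noisy label whose biases on class $y$ attain $K(D^y)$. Its correlation is at least $D_+\gamma(D^+)+D_-\gamma(D^-)$, so it satisfies the hypothesis. Hence (10) holds with $K=K_\gamma$.

Conversely, fix a template $P$. As $s$ decreases to zero, $K_s$ increases to a limit $K_0\le K(P)$. The sets of feasible $b$ with $\frac1n\sum_l\psi_s(b_l)\le K_0$ are nonempty, compact and nested. A point common to all of them shows that $K(P)\le K_0$. We can thus choose $P$ and $s$ to make $K_s$ as close to $K_\gamma$ as we wish. Applying (9) with $d=\lfloor\log_2(T+1)\rfloor$ proves our second theorem.

**Theorem 2.** *Under the class-wise hypothesis, for every $n$ and every Schur-convex $\gamma$,*
$$\mathrm{Err}^*(T)=T^{-K_\gamma/\ln2+o(1)}\qquad(T\to\infty).$$

We add three remarks.

- **Size of the support.** Suppose that $\gamma(P)=\gamma_k$ when $P$ has $k$ nonzero entries. Taking $b=\gamma_k$ on the support gives $K(P)\le\frac kn\psi(\gamma_k)$, with equality for uniform $P$ by convexity. With $\rho_k=\sqrt{1-\gamma_k^2}$, the exponent is therefore exactly
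$$\frac{K_\gamma}{\ln2}=\max_{1\le k\le n}\ \frac kn\log_2\frac1{\rho_k}.\tag{11}$$
For a constant edge, this is $\log_2(1/\rho)$, compared with $1-\rho$ in [1]. Whenever the maximum is at $k=n$, the better behavior on small sets leaves the exponent unchanged.

- **The square-root threshold.** Suppose that $g(m)\le g(N)\sqrt{N/m}$ for all $m$. Then $\Lambda=g(N)^2/2$, which is its value for the constant profile $g(N)$. The entropy hypothesis then improves the exponent by a factor of at most $1+3\eta^2$.

- **The condition on $\eta$.** Some such condition is needed in Theorem 1, because one heavy example lowers the Shannon entropy considerably. Let $g(m)=\frac12$ for $m\le2N^{3/4}+2$, and $g(m)=1/N$ beyond, so that $\Lambda=O(N^{-1/4})$. Given any $D$, call the learner on $\frac34D$ plus an atom of weight $\frac14$. This mixture has entropy at most $\ln2+\frac34\ln N$. The answer has correlation at least $\frac12$ on the mixture, and hence at least $\frac13$ on $D$. The true exponent is then bounded away from zero, although $\Lambda\to0$.

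## 5 Nested and deterministic trees

### 5.1 Bound for matryoshki and arbitrary ensembles

Any classifier that makes at most $T$ invocations can be unfolded into a decision tree of depth at most $T$. This applies to matryoshki, branching programs and flat ensembles of size $T$. With the learner of Section 2.2, all of them satisfy
$$\mathrm{Err}\ge\tfrac12\exp\left(-\Lambda'T-(\Lambda'+\sqrt{2\Lambda'})\sqrt T\right).\tag{12}$$

Combining (6), (12) and Theorem 1 gives the following, with absolute implied constants.

**Corollary.** *Assume the entropy hypothesis with $\eta\le\frac14$, and let $\delta\le1/N$. The least size that guarantees error $\delta$ is*
$$\Theta\big(\Lambda^{-1}\ln(1/\delta)\big)\ \text{ for an unrestricted ensemble},\qquad 2^{\Theta(\Lambda^{-1}\ln(1/\delta))}\ \text{ for a decision tree}.$$

The exponential gap observed in [1] thus persists for every such profile.

### 5.2 Rates for a power law

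Let $m_0$ be even, let $\lambda=m_0/N$, and take
$$g(m)=g_0\min\left(1,(m_0/m)^\theta\right),\qquad 0<\theta\le1.$$
Then $\Lambda=\frac12g_0^2\lambda^{\min(1,2\theta)}$, $\Gamma=g(N)=g_0\lambda^\theta$ and $\eta=O(g_0(\ln m_0+1/\theta))$.

The table gives the optimal asymptotic value of $-\ln(\mathrm{Err})/t$, where $t$ is the largest number of classifiers invoked on an input. We first let $t\to\infty$. The entries then describe both the lower and the upper limit, for fixed $\theta$, as $\lambda\to0$ and $g_0\ln m_0\to0$.

| Architecture | $\theta\le\frac12$ | $\theta>\frac12$ | From |
|---|---|---|---|
| Vote | $\sim\frac12g_0^2\lambda^{2\theta}$ | $\Theta(g_0^2\lambda^{2\theta})$ | (4), (5), (12) |
| Flat ensemble | $\sim\frac12g_0^2\lambda^{2\theta}$ | $\sim\frac14g_0^2\lambda$ | (4), (6), (7), (12) |
| Tree of depth $t$ | $\sim\frac12g_0^2\lambda^{2\theta}$ | $\sim\frac12g_0^2\lambda$ | (9), (10) |

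Up to the threshold, Adaboost is asymptotically optimal among all architectures, although it ignores the entropy. Beyond it, a tree needs half as many invocations as the best flat ensemble.

### 5.3 Trees with deterministic nodes

The intuition of [1] is correct when the splits are hard. Assume the support-size hypothesis of (11), with a learner that returns deterministic classifiers. Fix $k$ and $\delta<\frac12$. We grow the tree in two phases.

In the first phase, we split any leaf that has more than $k$ examples of some class and a minority fraction above $\delta$. Such a leaf has more than $\delta k$ examples of each class. From each class we choose $k$ of them, or all of them if there are fewer, and share weight $\frac12$ equally among those chosen.

The returned classifier sends at least a fraction $\gamma_k$ of the chosen positives to one child, and at least a fraction $\gamma_k$ of the chosen negatives to the other. Each child therefore receives at least $\gamma_k\delta k$ examples. The phase ends with at most $N/(\gamma_k\delta k)$ leaves.

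Each leaf now has error fraction at most $\delta$, or at most $k$ examples of each class. Below each leaf of the second kind, we grow $d=\lceil\ln(1/\delta)/\psi(\gamma_k)\rceil$ further levels, stopping at pure nodes. As in [3], we use balanced weights that are uniform on the $n_+$ positives and on the $n_-$ negatives at the node. By (1), each level multiplies the sum of the $\sqrt{n_+n_-}$ by at most $e^{-\psi(\gamma_k)}$. This sum bounds the number of mistakes, so
$$\mathrm{Err}\le\delta\qquad\text{with}\qquad T\le\frac{2^dN}{\gamma_k\delta k}.\tag{13}$$

Now take $\gamma_k=\frac12\min(1,\sqrt{k_0/k})$, for an integer $k_0\le n$. By (13), deterministic classifiers reach error $\frac14$ with $O(n/k_0)$ nodes.

For probabilistic classifiers, $\psi(b)\le\frac23b^2$ on $[0,\frac12]$ gives $K_\gamma\le k_0/(6n)$. By (10), error $\frac14$ requires $2K_\gamma d+\sqrt{2K_\gamma d}\ge\ln2$, where now $d=\log_2(T+1)\ge1$. Hence $K_\gamma d\ge\frac1{10}$, and
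$$T\ge2^{n/(2k_0)}-1.$$
Under one and the same guarantee on the edge, hard splits give a tree of size linear in $n/k_0$, while probabilistic splits can force exponential size.

## 6 Discussion and conclusions

We have determined what an entropy-aware hypothesis gives to probabilistic decision trees. The guarantee on $m$ examples is discounted by the factor $m/N$, because the learner may answer at random on all the other examples, and these still travel through the tree. A hard split removes each example from one of the two branches, which is why it escapes the discount.

Several questions remain. For a constant target error, our bounds on the depth of the best tree differ by a factor of order $\ln n$. The bound (12) applies to matryoshki, but we do not claim that they attain it.

Our results concern the training error on a balanced dataset. The algorithms use the exact branching probabilities and the profile of the learner, and the rule of Section 3.2 takes $O(NT)$ operations to evaluate. It would be useful to know whether a cheaper rule attains the rate in (6).
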